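# The worst-case cost of zero error in multiple unitary channel discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two distinct unitary channels can be told apart with certainty in finitely many uses, and Acín's formula compares this number with the number needed for a small error. For larger ensembles the comparison is much less clear, although it decides how long any lower bound on the error probability can stay positive. We study it for arbitrary finite ensembles of unitary channels, probed adaptively without access to their inverses. We prove an inequality between the optimal worst-case errors at different numbers of rounds. It involves neither the dimension nor the number of channels, and it is an equality for every pair. For $m$ channels and $0<\epsilon\le1/4$, we show that the largest possible ratio between the rounds needed for zero error and for error $\epsilon$ is $\Theta(1+\log m/\log(1/\epsilon))$. The lower bound comes from explicit ensembles with geometric uniform symmetry that are identified with error $\epsilon$ in one round. Among ensembles whose inverses are exactly as hard to discriminate, a class that includes channel position finding with unitary cells, the largest ratio is exactly three for every such $\epsilon$.

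---

Unitary channels have a special place in quantum channel discrimination. Any two of them can be distinguished perfectly after finitely many uses [1–3], and their optimal error probability is known for every number of adaptive rounds [1,2,4]. For a pair, reaching zero error takes at most three times as many rounds as reaching error $1/4$.

For an arbitrary number $m$ of channels, Zhuang and Pirandola [5] bounded the adaptive error probability from below using port-based teleportation (PBT). Further bounds appear in Refs. [6,7]. For unitaries with geometric uniform symmetry (GUS), Zhuang and Pirandola noted that their bound eventually turns negative. They proposed comparing this threshold with the number of rounds needed for zero error [5, Supplementary Sec. I]. Behind their proposal lies a question about every possible improvement of the bound: once the error has become small, how long can it remain positive?

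Several partial answers are known. Pairwise elimination gives certainty after $m-1$ binary tests [1]. Chiribella, D'Ariano and Roetteler [8] obtained a bound logarithmic in $m$ for unambiguous discrimination, which allows inconclusive outcomes. They also showed that such outcomes can be avoided for groups and generalized designs. Ettinger, Høyer and Knill [9] made a hidden-subgroup algorithm exact by inverting its matrix of outcome probabilities. They then used binary search and amplitude amplification, which runs the oracle backwards. For Boolean oracles, an identification error of at most $1/(4m^4)$ can be removed with one more query [10].

In this paper we determine the worst-case cost of zero error for arbitrary unitary channels, with no inverse available. It grows as $\log m$, and we construct GUS ensembles for which this growth is unavoidable. The obstruction is an asymmetry under time reversal: a channel may reveal its label quickly but erase it only slowly. Without that asymmetry, the optimal factor is the same as for two channels. Both upper bounds follow from one inequality, which extends Acín's formula to any number of channels.

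*Preliminaries.—* An ensemble consists of $m\ge2$ unitaries $U_0,\dots,U_{m-1}$ on $\mathbb C^d$, no two proportional. After purification, a $u$-round adaptive protocol applies a *$u$-round circuit*

$$
A_n=W_u(U_n\otimes I)W_{u-1}\cdots W_1(U_n\otimes I)W_0 \tag{1}
$$

to a fixed pure state and then measures. The ancilla has any finite dimension, and the unitaries $W_t$ do not depend on $n$.

Let $P_u$ be the minimum, over protocols, of the largest error probability over $n$. This is the error probability of Ref. [5] at the least favourable prior. That prior can be taken uniform under GUS, i.e., when $U_n=S^nU_0S^{-n}$ for a unitary $S$ with $S^m=I$. We set

$$
\alpha_u=\arcsin\sqrt{P_u},\qquad u_\epsilon=\min\{u:P_u\le\epsilon\}. \tag{2}
$$

Thus $u_0$ is the number of rounds needed for perfect discrimination. We write $P_u^\dagger$ and $\alpha_u^\dagger$ for the same quantities computed for the ensemble $\{U_n^\dagger\}$. These serve only as benchmarks, since our protocols call only $U_n$.

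For $m=2$, let $2\theta$ be the length of the shortest arc containing the spectrum of $U_0^\dagger U_1$. The known solution [1,2,4] is

$$
\alpha_u=\alpha_u^\dagger=\max\{0,\ \pi/4-u\theta/2\}. \tag{3}
$$

*Learning and erasing the label.—* We describe a protocol through the Gram matrix of its $m$ possible states, as is customary in query complexity [11,12]. Let $\mathcal G$ be the set of Gram matrices of $m$ unit vectors. Write $G\xrightarrow{u}G'$ if a $u$-round circuit maps a family with Gram matrix $G$ to one with Gram matrix $G'$. A protocol starts at the all-ones matrix $J$, and it is perfect if it ends at $I$.

Our first lemma describes the last rounds of a perfect protocol. They can accept a mixture with any prescribed component (proof in Sec. II of the Supplementary Material).

**Lemma 1.** *Let $\alpha_c\le\gamma\le\pi/2$. For every $Y\in\mathcal G$ there is $X\in\mathcal G$ such that*

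$$
\sin^2\!\gamma\;X+\cos^2\!\gamma\;Y\ \xrightarrow{\,c\,}\ I. \tag{4}
$$

The first rounds can likewise produce a mixture with any prescribed component. They do so by learning the label, using it, and erasing it. Erasure is performed by the adjoint of a circuit that identifies $U_n^\dagger$, and this adjoint calls only $U_n$. The errors are compensated by a matrix inversion, which adapts the idea of Ref. [9] from probabilities to amplitudes (proof in Sec. II).

**Lemma 2.** *Let $\varphi=\alpha_a+\alpha_b^\dagger<\pi/2$. For every $X\in\mathcal G$ there is $Y\in\mathcal G$ such that*

$$
J\ \xrightarrow{\,a+b\,}\ \cos^2\!\varphi\;X+\sin^2\!\varphi\;Y. \tag{5}
$$

*A three-term inequality.—* Each lemma has one component that we choose and one that we do not control. An averaging argument shows that a single pair $(X,Y)$ satisfies both. The unwanted output of the first rounds is then the chosen input of the last rounds, and conversely. This gives our main tool (proof in Sec. III).

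**Theorem 1.** *For every ensemble of unitary channels and all integers $a,b,c\ge0$,*

$$
\alpha_{a+b+c}\le\max\Big\{0,\ \alpha_a+\alpha_b^\dagger+\alpha_c-\frac\pi2\Big\}. \tag{6}
$$

*For $m=2$, equality holds for all $a,b,c$.*

Two cases are worth stating separately. The second uses $b=0$, where $P_0^\dagger=1-1/m$.

**Corollary 1.** *For every ensemble of $m$ unitary channels:*

*(i) if $P_a$, $P_b^\dagger$ and $P_c$ are at most $1/4$, then $P_{a+b+c}=0$;*

*(ii) if $P_u\le1/(4m)$, then $P_{2u}=0$.*

*Ensembles with time-reversal symmetry.—* Call an ensemble *reversible* if $P_u^\dagger=P_u$ for all $u$. Complex conjugation of a protocol preserves its error. An ensemble is therefore reversible whenever $\{U_n^\dagger\}$ or $\{U_n^T\}$ coincides with $\{WU_nW'\}$, up to phases and relabelling, for fixed unitaries $W,W'$.

This covers commuting gates, self-inverse gates, groups, and evolutions under real Hamiltonians. It also covers the channel position finding problem of Ref. [5] when the target and background channels are unitary. There, undoing the background in every cell leaves a commuting ensemble.

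For these ensembles, Theorem 1 gives a lower bound on the error that does not weaken with $d$ or $m$ (proof in Sec. IV).

**Theorem 2.** *(i) For a reversible ensemble, $u\ge1$, and any odd $k\ge1$ with $ku<u_0$,*

$$
P_u>\frac12\Big(1-\sin\frac{\pi}{2k}\Big). \tag{7}
$$

*For no such $k$ and $u$ can the right-hand side be increased.*

*(ii) For every $0<\epsilon\le1/4$, the largest value of $u_0/u_\epsilon$ over reversible ensembles is exactly $3$.*

In particular, the error exceeds $1/4$ throughout the first third of the rounds needed for certainty. For a pair of channels, error $\epsilon\le\sin^2(\pi/8)$ is removed by doubling the rounds. Part (ii) shows that doubling does not suffice for larger ensembles, however small $\epsilon$ is.

*General ensembles.—* Without reversibility, no constant factor suffices. Let $R(m,\epsilon)$ be the supremum of $u_0/u_\epsilon$ over all ensembles of at most $m$ unitary channels, in all finite dimensions. The following is our main result (proof in Sec. V).

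**Theorem 3.** *Let $0<\epsilon\le1/4$.*

*(i) Every ensemble of $m$ unitary channels satisfies*

$$
u_0\le 2u_\epsilon\left\lceil\frac{10\ln(4m)}{\ln(1/\epsilon)}\right\rceil. \tag{8}
$$

*(ii) For every $m=16^L$ with $L\ge1$, there is a GUS ensemble of $m$ unitary channels in dimension $d<2m^2$ with*

$$
u_\epsilon=1,\qquad u_0\ge\frac{\ln m}{18\ln(1/\epsilon)}. \tag{9}
$$

*Consequently, for all $m\ge2$ and with absolute constants,*

$$
R(m,\epsilon)=\Theta\Big(1+\frac{\ln m}{\ln(1/\epsilon)}\Big). \tag{10}
$$

To describe the example, take a tree of depth $L$ with $m$ leaves. Let $C_n$ move each vertex on the path to leaf $n$ one step away from the root, and send the leaf back to the root. Then $C_n^\dagger$ reveals $n$ in one use, whereas $C_n$ reveals it essentially one digit at a time. This is a tree version of the asymmetric gate of Harrow and Shor [13]. We attach a phase and apply a Möbius map:

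$$
V_n=e^{2\pi in/m}\,C_n^\dagger\otimes Z,\qquad U_n=(V_n+rI)(I+rV_n)^{-1}. \tag{11}
$$

Here $Z$ is the $m$-dimensional clock matrix and $r=\sqrt\epsilon/10$.

Each use of $U_n$ acts as the identity with amplitude $r$. After $u$ rounds, all outputs therefore share a component of norm $r^u$, which a perfect protocol must cancel almost entirely. Every other term carries a positive power of $e^{2\pi in/m}$. Such a term can help only if the protocol learns the label, removes the phase, and erases the label again. Erasing requires walking up the tree.

*The threshold of the teleportation bound.—* We now make the comparison proposed in Ref. [5]. Consider a GUS ensemble of unitaries, and let $P_H(N)$ be the Helstrom error for $N$ copies of the Choi state. With the uniform PBT simulation error, Theorem 1 of Ref. [5] states that

$$
P_u\ge P_H(uM)-\frac{u\,d(d-1)}{M}\qquad\text{for every integer }M\ge1. \tag{12}
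$$

Let $N_*$ be the least $N$ with $P_H(N)\le1/4$. Both thresholds are controlled by this number (proof in Sec. VI).

**Proposition 1.** *For a GUS ensemble of unitaries and $u\ge1$, the right-hand side of Eq. (12) is positive for some $M$ if $4u^2d(d-1)<N_*$. It is positive for no $M$ if $u^2d(d-1)\ge3N_*$. Moreover, $u_0\le3N_*$.*

The bound (12) thus becomes trivial at $u$ of order $\sqrt{N_*}/d$, and no valid lower bound can be positive from $3N_*$ onwards. The bound (12) can stop well short of $u_0$. For the pair $e^{\pm i\theta\sigma_z/2}\otimes I_{d/2}$ with small $\theta$, one has $N_*=\Theta(\theta^{-2})$ and $u_0=\lceil\pi/2\theta\rceil$, so it stops at $O(u_0/d)$. By contrast, Eq. (7) gives $P_u>1/4$ for all $u<u_0/3$.

*Conclusions.—* We have determined the worst-case ratio between perfect and bounded-error discrimination of many unitary channels, for errors $\epsilon\le1/4$. It is of order $1+\log m/\log(1/\epsilon)$ in general and equals three for reversible ensembles. These values limit the range of rounds over which any improvement of the bounds of Ref. [5] can be nontrivial.

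Our results count channel uses and say nothing about the complexity of the intermediate gates. They also need unitarity, since noisy channels may never be perfectly distinguishable [14]. Finally, the ensembles of Theorem 3(ii) have $u_\epsilon=1$. We do not know whether the logarithmic factor persists when $u_\epsilon$ is much larger than $\log m$. In particular, we have not excluded a general bound $u_0=O(u_{1/4}+\log m)$.

---

# Supplementary Material

Sec. I collects the basic facts about Gram matrices. Sec. II proves Lemmas 1 and 2, and Sec. III proves Theorem 1 and Corollary 1. Secs. IV and V prove Theorems 2 and 3, including the two constructions. Sec. VI proves Proposition 1. Throughout, $\mathbb E$ denotes a uniform average, and identities on ancillas are often omitted.

## I. Gram matrices and a normal form

Two families with the same Gram matrix are related by an isometry, which extends to a unitary once the ancilla is enlarged. Hence the relations $\xrightarrow{u}$ compose, and their numbers of rounds add.

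For each $u$, the set of pairs $(G,G')$ with $G\xrightarrow{u}G'$ is convex and compact. For $u=0$ the relation is equality. By composition, it remains to check $u=1$. In that case the pairs have the form

$$
G_{nk}=\langle\phi_n|\phi_k\rangle,\qquad G'_{nk}=\langle\phi_n|U_n^\dagger U_k\otimes I|\phi_k\rangle,
$$

for unit vectors $\phi_n\in\mathbb C^d\otimes\mathcal A$. These vectors involve at most $md$ dimensions of $\mathcal A$, which gives compactness. Given two families, the vectors $\sqrt t\,\phi_n\oplus\sqrt{1-t}\,\phi_n'\in\mathbb C^d\otimes(\mathcal A\oplus\mathcal A')$ realize the mixture of the two pairs. No controlled use of $U_n$ is needed for this.

The final states span at most $m$ dimensions, so the minimum defining $P_u$ is attained. Since a round can be ignored, $P_u$ is nonincreasing, and $P_u\le P_0=1-1/m$.

The achievable error vectors form a compact convex set. The minimax theorem therefore identifies $P_u$ with the Bayesian error at the least favourable prior. Under GUS, conjugating the channel by a random power of $S$ and shifting the answer makes the error the same for all labels.

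We use the following normal form. If $\alpha_u\le\alpha\le\pi/2$, there are a $u$-round circuit $A_n$, a unit vector $|0\rangle$ and orthonormal vectors $e_n$ with

$$
\langle e_n|A_n|0\rangle=\cos\alpha\qquad\text{for all }n. \tag{S1}
$$

To see this, dilate an optimal measurement to orthogonal projectors $E_n$ and normalize the vectors $E_nA_n|0\rangle$. The resulting overlaps are at least $\cos\alpha_u>0$. Now append an idle qubit. Rotating this qubit separately in each $e_n$ lowers each overlap to $\cos\alpha$ and preserves orthonormality.

## II. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Apply Eq. (S1) with $c$ rounds and angle $\gamma$. Then

$$
A_n^\dagger e_n=\cos\gamma\,|0\rangle+\sin\gamma\,h_n,
$$

where the $h_n$ are unit vectors orthogonal to $|0\rangle$. Let the unit vectors $y_n$ have Gram matrix $Y$, and let $X$ be the Gram matrix of the vectors $h_n\otimes y_n$.

The vectors $A_n^\dagger e_n\otimes y_n$ have Gram matrix $\cos^2\!\gamma\,Y+\sin^2\!\gamma\,X$. The circuit $A_n\otimes I$ maps them to the orthonormal vectors $e_n\otimes y_n$. ∎

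**Proof of Lemma 2.** Write $\alpha=\alpha_a$ and $\beta=\alpha_b^\dagger$. By Eq. (S1), there are an $a$-round circuit $A_n$ for $\{U_n\}$, a $b$-round circuit $B_n$ for $\{U_n^\dagger\}$, and orthonormal families $e_n,f_n$ with

$$
\langle e_n|A_n|0\rangle=\cos\alpha,\qquad\langle f_n|B_n|0\rangle=\cos\beta .
$$

Note that $B_n^\dagger$ is a $b$-round circuit for $\{U_n\}$. Define the $m\times m$ matrix

$$
\Omega_{nk}=\langle0|B_n^\dagger|f_k\rangle\,\langle e_k|A_n|0\rangle .
$$

Its diagonal entries equal $\cos\alpha\cos\beta$. The Cauchy–Schwarz and Bessel inequalities give

$$
\sum_{k\ne n}|\Omega_{nk}|\le\sin\alpha\sin\beta .
$$

Take any list of vectors $z_k$, and consider the row $n$ for which $\|z_n\|$ is largest. The triangle inequality shows that

$$
\max_n\Big\|\sum_k\Omega_{nk}z_k\Big\|\ge(\cos\alpha\cos\beta-\sin\alpha\sin\beta)\max_k\|z_k\|=\cos\varphi\,\max_k\|z_k\|. \tag{S2}
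$$

Since $\cos\varphi>0$, the matrix $\Omega$ is invertible. Let the unit vectors $x_n$ have Gram matrix $X$, and solve

$$
\sum_k\Omega_{nk}z_k=\cos\varphi\;x_n .
$$

By Eq. (S2), $\|z_k\|\le1$ for all $k$. Therefore

$$
K=\sum_k\big(|f_k\rangle\otimes|z_k\rangle\big)\langle e_k|
$$

is a contraction. With an additional flag qubit and a large enough second register, $K$ is the flag-zero block of an isometry.

Apply $A_n$ to $|0\rangle$, then this isometry, and then $B_n^\dagger$ to the first register, whatever the flag. This takes $a+b$ rounds. Consider the fixed subspace in which the flag is zero and the first register is in the state $|0\rangle$. The component of the output in this subspace is $\sum_k\Omega_{nk}z_k=\cos\varphi\,x_n$.

The component in the orthogonal complement has norm $\sin\varphi$. Write it as $\sin\varphi\,y_n$ with unit vectors $y_n$, and let $Y$ be their Gram matrix. This proves Eq. (5). ∎

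## III. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Put $\varphi=\alpha_a+\alpha_b^\dagger$. If $\varphi\ge\pi/2$, the claim follows from $\alpha_{a+b+c}\le\alpha_c$. Otherwise set

$$
\gamma=\max\{\alpha_c,\ \pi/2-\varphi\}.
$$

Let $\mathcal F$ and $\mathcal B$ be the sets of pairs $(X,Y)\in\mathcal G\times\mathcal G$ that satisfy Eq. (5) and Eq. (4), respectively. By Sec. I, both sets are convex and compact.

We first show that they intersect. This is an elementary case of von Neumann's intersection lemma [15]. Start from any $X_0\in\mathcal G$, and apply Lemmas 2 and 1 alternately to obtain

$$
(X_j,Y_j)\in\mathcal F,\qquad(X_{j+1},Y_j)\in\mathcal B .
$$

Average over $0\le j<N$. The two averages lie in $\mathcal F$ and $\mathcal B$, and they differ by $\big((X_N-X_0)/N,\,0\big)$. Any limit point as $N\to\infty$ is thus a pair $(X,Y)\in\mathcal F\cap\mathcal B$.

Realize $X$ and $Y$ by families $x_n$ and $y_n$ lying in two orthogonal subspaces, and define

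$$
\phi_n=\cos\varphi\,x_n+\sin\varphi\,y_n,\qquad\phi_n'=\sin\gamma\,x_n+\cos\gamma\,y_n .
$$

By Eq. (5), the states $\phi_n$ can be prepared in $a+b$ rounds. By Eq. (4), some $c$-round circuit maps the states $\phi_n'$ to an orthonormal family.

Feed $\phi_n$ into that circuit and measure in this orthonormal family. Since $\langle\phi_n'|\phi_n\rangle=\sin(\varphi+\gamma)$, the error for every label is at most

$$
\cos^2(\varphi+\gamma)=\sin^2(\varphi+\gamma-\pi/2).
$$

Finally, $\varphi+\gamma-\pi/2=\max\{0,\varphi+\alpha_c-\pi/2\}$, which proves Eq. (6).

For $m=2$, substitute Eq. (3). If $\alpha_a,\alpha_b,\alpha_c$ are all positive, both sides of Eq. (6) equal $\max\{0,\pi/4-(a+b+c)\theta/2\}$. If one of them vanishes, both sides vanish, because the other two are at most $\pi/4$. ∎

**Proof of Corollary 1.** In part (i), all three angles are at most $\pi/6$.

For part (ii), take $a=c=u$ and $b=0$. We have $\alpha_0^\dagger=\pi/2-\arcsin(m^{-1/2})$. By convexity of the arcsine on $[0,1]$,

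$$
2\alpha_u\le2\arcsin\frac1{2\sqrt m}\le\arcsin\frac1{\sqrt m}.
$$

The right-hand side of Eq. (6) is therefore zero. ∎

## IV. Proof of Theorem 2

### A. The lower bound on the error

Suppose $ku<u_0$. Then $\alpha_{ju}>0$ for all $j\le k$. For $j=3,5,\dots,k$, Theorem 1 with $a=b=u$ and $c=(j-2)u$ gives

$$
\alpha_{ju}\le\alpha_{(j-2)u}+2\alpha_u-\pi/2 .
$$

Adding these inequalities yields

$$
0<\alpha_{ku}\le k\alpha_u-(k-1)\pi/4 .
$$

Hence $\alpha_u>\pi/4-\pi/(4k)$, which is Eq. (7).

For optimality, take a pair with $\theta$ slightly below $\pi/(2ku)$. By Eq. (3), it has $ku<u_0$, and its error $P_u$ is arbitrarily close to the right-hand side of Eq. (7). This proves part (i).

Corollary 1(i) gives $u_0\le3u_\epsilon$ for reversible ensembles and $\epsilon\le1/4$. To complete part (ii), we construct a reversible ensemble with $P_1\le\epsilon$ and $P_2>0$.

### B. An ensemble that needs three rounds

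Put $\tau=\epsilon/3\le1/12$, and define positive numbers $a_0,a_1,a_2$ and $\kappa$ by

$$
a_0^2=\tfrac12-2\tau,\qquad a_1^2=\tau,\qquad a_2^2=\tfrac12+\tau,\qquad\kappa=\frac{a_1^2}{a_0^2}=\frac{2\tau}{1-4\tau}<1 .
$$

The labels are pairs $(k,j)$ with $k\in\mathbb Z_4$ and $1\le j\le\nu$, where $\nu$ will be large. The probe space has orthonormal basis $|0\rangle$, $|1\rangle$ and $|k,j\rangle$. Define

$$
|v_{kj}\rangle=a_0|0\rangle+a_1|1\rangle+a_2|k,j\rangle,\qquad D_k=I+(i^k-1)|1\rangle\langle1|,
$$

$$
U_{kj}=D_k\big(I-2|v_{kj}\rangle\langle v_{kj}|\big)D_k .
$$

Each $U_{kj}$ is a symmetric matrix, so the ensemble is reversible. On input $|0\rangle$, a measurement in the given basis returns the label with probability

$$
4a_0^2a_2^2=1-2\tau-8\tau^2\ge1-\epsilon .
$$

Thus $P_1\le\epsilon$.

For a family of unit vectors $\phi_{kj}$, define

$$
w_l=\big\|\mathbb E_{k,j}\,i^{-lk}\phi_{kj}\big\|^2\quad(l\in\mathbb Z_4),\qquad\ell=w_0-\kappa w_1+\kappa^2w_2-\kappa^{-1}w_3 .
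$$

These numbers depend only on the Gram matrix. Suppose that a two-round protocol is perfect. The gate between its rounds preserves $\ell$, so we may compute $\ell$ in two ways. All implied constants below depend only on $\tau$.

*After the first round.* Here $\phi_{kj}=U_{kj}\psi$ for a fixed unit vector $\psi$. Let $p_0,p_1,p_2$ be the weights of $\psi$ on the probe state $|0\rangle$, on $|1\rangle$, and on the remaining probe states. Up to $O(\nu^{-1/2})$ in operator norm,

$$
\mathbb E_jU_{kj}=\begin{pmatrix}4\tau&-2a_0a_1i^k\\-2a_0a_1i^k&(1-2\tau)\,i^{2k}\end{pmatrix}\oplus I .
$$

Up to errors of the same order, it follows that

$$
w_0=16\tau^2p_0+p_2,\quad w_1=4a_0^2a_1^2(p_0+p_1),\quad w_2=(1-2\tau)^2p_1,\quad w_3=0 .
$$

Therefore

$$
\ell=12\tau^2p_0+4\tau^2\left[\Big(\frac{1-2\tau}{1-4\tau}\Big)^2-1\right]p_1+p_2+O(\nu^{-1/2}). \tag{S3}
$$

The three coefficients are positive and $p_0+p_1+p_2=1$. For large $\nu$, the value of $\ell$ thus exceeds a positive constant that depends only on $\tau$.

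*Before the second round.* Here $\phi_{kj}=U_{kj}^\dagger e_{kj}$ for an orthonormal family $e_{kj}$. Explicitly,

$$
\phi_{kj}=(D_k^\dagger)^2e_{kj}-2\big(a_0|0\rangle+a_1i^{-k}|1\rangle+a_2|k,j\rangle\big)\otimes\xi_{kj},
$$

where the ancilla vector $\xi_{kj}=(\langle v_{kj}|D_k^\dagger\otimes I)e_{kj}$ has norm at most one.

For fixed $k$, the vectors $(D_k^\dagger)^2e_{kj}$ are mutually orthogonal, and so are the vectors $|k,j\rangle\otimes\xi_{kj}$. Their averages over $j$ have norm at most $\nu^{-1/2}$. With $\eta_k=-2\,\mathbb E_j\xi_{kj}$, we obtain

$$
\mathbb E_j\phi_{kj}=\big(a_0|0\rangle+a_1i^{-k}|1\rangle\big)\otimes\eta_k+O(\nu^{-1/2}).
$$

Put $g_l=\|\mathbb E_k\,i^{-lk}\eta_k\|^2$. Then $w_l=a_0^2(g_l+\kappa g_{l+1})+O(\nu^{-1/2})$. In $\ell$, the coefficients of $g_0,g_1,g_2$ cancel, leaving

$$
\ell=a_0^2(\kappa^3-\kappa^{-1})g_3+O(\nu^{-1/2})\le O(\nu^{-1/2}).
$$

For large $\nu$ this contradicts Eq. (S3). Hence $u_\epsilon=1$ and $u_0=3$. ∎

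## V. Proof of Theorem 3

### A. The upper bound

Repeat a protocol of worst-case error $\epsilon$ independently $k$ times, and return the most frequent answer. This can fail only if at least half of the runs fail. The Chernoff bound gives

$$
P_{ku_\epsilon}\le[4\epsilon(1-\epsilon)]^{k/2}. \tag{S4}
$$

The function $4\epsilon^{4/5}(1-\epsilon)$ increases on $(0,1/4]$ and takes the value $3\cdot4^{-4/5}<1$ at the endpoint. The right-hand side of Eq. (S4) is therefore at most $\epsilon^{k/10}$.

For $k=\lceil10\ln(4m)/\ln(1/\epsilon)\rceil$, the error is at most $1/(4m)$. Corollary 1(ii) then proves Eq. (8).

### B. The construction

Let $m=16^L$ and $\omega=e^{2\pi i/m}$, with labels $n\in\mathbb Z_m$. The tree register has orthonormal basis $|l,y\rangle$, where $0\le l\le L$ and $y\in\mathbb Z_{16^l}$. The path of label $n$ consists of the vectors

$$
|l;n\rangle:=|l,\ n\bmod16^l\rangle,\qquad0\le l\le L .
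$$

For $0\le l\le L$, let $C_{n,l}$ be the cyclic permutation

$$
|0;n\rangle\mapsto|1;n\rangle\mapsto\cdots\mapsto|l;n\rangle\mapsto|0;n\rangle ,
$$

which fixes all other basis vectors. Put $C_n=C_{n,L}$.

The clock register has basis $|t\rangle$, $t\in\mathbb Z_m$, with $Z|t\rangle=\omega^t|t\rangle$. Define $V_n$ and $U_n$ by Eq. (11), with $r=\sqrt\epsilon/10\le1/20$. The map $z\mapsto(z+r)/(1+rz)$ preserves the unit circle, so $U_n$ is unitary. The dimension is $m(16m-1)/15<2m^2$.

The unitary $S:|l,y\rangle|t\rangle\mapsto|l,y+1\rangle|t-1\rangle$ satisfies $S^m=I$ and $V_n=S^nV_0S^{-n}$. Hence $U_n=S^nU_0S^{-n}$, and the ensemble has GUS.

Take the input $\xi=|0,0\rangle|0\rangle$. The vectors $V_n\xi=\omega^n|L,n\rangle|0\rangle$ are orthonormal. The eigenvalues of $V_n^\dagger U_n$ have the form $(1+r\bar z)/(1+rz)$ with $|z|=1$, so their arguments are at most $2\arcsin r$ in modulus. Thus

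$$
\operatorname{Re}\langle V_n\xi|U_n\xi\rangle\ge1-2r^2 .
$$

This gives $P_1\le4r^2\le\epsilon$, and so $u_\epsilon=1$.

### C. The gates $C_n$ reveal the label slowly

The next estimate tracks exponentially weighted components of the state, in the spirit of the multiplicative adversary method [16].

**Lemma S1.** *For every $k\ge1$ and every $k$-round circuit $B_n$ for the ensemble $\{C_n\}$, with any ancilla,*

$$
\big\|\mathbb E_n\,\omega^{-kn}B_n\big\|\le10^k\,m^{-1/4}. \tag{S5}
$$

**Proof.** Fix a unit input vector. Regard the state of the circuit as a vector-valued function $n\mapsto\chi_n$, with norm $\|\chi\|^2=\mathbb E_n\|\chi_n\|^2$.

For $0\le l\le L$, let $Q_l$ average a function over the labels with the same residue modulo $16^l$, and put $Q_{-1}=0$. The $Q_l$ form an increasing sequence of orthogonal projections. Define $\delta_l=\|(1-Q_l)\chi\|$. We claim that, after $j$ rounds,

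$$
\delta_l\le9^j\,2^{-(l+1)}\qquad(-1\le l\le L). \tag{S6}
$$

We always have $\delta_{-1}=1$. For $j=0$, all other $\delta_l$ vanish. Gates independent of $n$ do not change any $\delta_l$, so it remains to bound the effect of one use of $C_n$.

Let $F_{n,l}$ project onto the path vectors $|h;n\rangle$ with $h\ge l$. The gate $C_{n,l}$ depends only on $n\bmod16^l$, so it preserves the range of $Q_l$. Moreover,

$$
C_n-C_{n,l}=(C_n-C_{n,l})F_{n,l},\qquad\|C_n-C_{n,l}\|\le2 .
$$

Splitting $\chi=(1-Q_l)\chi+Q_l\chi$, we find that the new value $\delta_l'$ satisfies

$$
\delta_l'\le\delta_l+2\,\|F_lQ_l\chi\|, \tag{S7}
$$

where $F_l$ acts as $F_{n,l}$ at label $n$.

Let $0\le i\le l$. The average of $F_{n,l}$ over a residue class modulo $16^i$ is diagonal, with entries at most $16^{-(l-i)}$. Every function $\eta$ in the range of $Q_i$ therefore obeys

$$
\|F_l\eta\|\le4^{-(l-i)}\|\eta\| .
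$$

Now write $Q_l\chi=\sum_{i=0}^l(Q_i-Q_{i-1})\chi$. The $i$-th term lies in the range of $Q_i$ and has norm at most $\delta_{i-1}$. Eqs. (S6) and (S7) give

$$
\delta_l'\le\delta_l+2\sum_{i=0}^l4^{-(l-i)}\delta_{i-1}\le9^j\,2^{-(l+1)}\Big(1+4\sum_{i=0}^l2^{-(l-i)}\Big)\le9^{j+1}\,2^{-(l+1)} .
$$

This proves Eq. (S6) by induction.

If $k\ge m$, the right-hand side of Eq. (S5) exceeds one and there is nothing to prove. Otherwise choose $s$ with $16^{s-1}\le k<16^s$, and put $l=L-s\ge0$.

Since $\omega^{k16^l}=e^{2\pi ik/16^s}\ne1$, the function $\omega^{-kn}$ averages to zero on every residue class modulo $16^l$. Only $(1-Q_l)\chi$ contributes to the average, so after $k$ rounds

$$
\big\|\mathbb E_n\,\omega^{-kn}\chi_n\big\|\le\delta_l\le9^k\,2^{s-1-L}\le9^kk^{1/4}m^{-1/4}.
$$

Finally, $k^{1/4}\le(10/9)^k$, because $\ln k\le k/e$ and $1/(4e)<\ln(10/9)$. Taking the supremum over inputs proves Eq. (S5). ∎

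### D. The lower bound

We have the norm-convergent expansion

$$
U_n=\sum_{j\ge0}c_jV_n^j,\qquad c_0=r,\qquad c_j=(1-r^2)(-r)^{j-1}\quad(j\ge1).
$$

Since $r\le1/20$,

$$
\sum_{j\ge0}|c_j|\,10^j\le r+\frac{10}{1-10r}\le21 . \tag{S8}
$$

Insert this expansion at each use of $U_n$ in an arbitrary $u$-round circuit $A_n$, with $u\ge1$. The term in which all exponents vanish is $r^uW_u\cdots W_0$.

Any other term, with exponents $j_1,\dots,j_u$ and sum $k\ge1$, has the form

$$
c_{j_1}\cdots c_{j_u}\,\omega^{kn}B_n^\dagger .
$$

Here $B_n$ is a $k$-round circuit for $\{C_n\}$, with the clock gates absorbed into its fixed gates. By the adjoint of Eq. (S5), the average of this term over $n$ has norm at most $|c_{j_1}\cdots c_{j_u}|\,10^km^{-1/4}$. Summing with Eq. (S8), we obtain for every unit input $\psi$

$$
\big\|\mathbb E_nA_n\psi\big\|\ge r^u-21^um^{-1/4}. \tag{S9}
$$

If the protocol is perfect, the vectors $A_n\psi$ are orthonormal, and the left-hand side equals $m^{-1/2}$. Therefore

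$$
r^u\le21^um^{-1/4}+m^{-1/2}\le22^um^{-1/4},
$$

that is, $u\ge\ln m/[4\ln(22/r)]$. For $\epsilon\le1/4$ we have $22/r=220\,\epsilon^{-1/2}\le\epsilon^{-9/2}$. This proves Eq. (9).

The upper bound in Eq. (10) follows from Eq. (8). For the lower bound, use $R(m,\epsilon)\ge1$ and, when $m\ge16$, apply Eq. (9) to the largest power of $16$ not exceeding $m$. ∎

## VI. Proof of Proposition 1

Suppose $4u^2d(d-1)<N_*$, and choose $M=4ud(d-1)$. Then $uM<N_*$, so $P_H(uM)>1/4$. The subtracted term in Eq. (12) equals $1/4$, and the bound is positive.

Conversely, suppose the bound is positive for some $M$. Put $y=uM/N_*$ and $k=\lfloor y\rfloor$. By GUS, the optimal measurement on $N_*$ Choi copies can be chosen to have error at most $1/4$ for every label. Repeating it as in Eq. (S4) gives $P_H(uM)\le(3/4)^{k/2}$. Hence

$$
\frac{u^2d(d-1)}{N_*}=y\,\frac{u\,d(d-1)}M<(k+1)\Big(\frac34\Big)^{k/2}<3 .
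$$

The last inequality holds because the maximum over integers $k\ge0$ is $189/64$, attained at $k=6$.

Finally, the Choi vectors of $\{U_n\}$ have Gram matrix $\operatorname{Tr}(U_n^\dagger U_k)/d$. Those of $\{U_n^\dagger\}$ have the complex conjugate Gram matrix, so they are equally distinguishable. One round prepares one Choi copy, and thus both $P_{N_*}$ and $P_{N_*}^\dagger$ are at most $1/4$. Corollary 1(i) gives $u_0\le3N_*$. ∎
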